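# A SHORT PROOF OF STRONG CONVERGENCE OF A MULTI-STEP INERTIAL ALGORITHM FOR MIXED SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Zhan, Wen, Wang and Duan proved that a multi-step inertial viscosity algorithm converges strongly for every consistent mixed split feasibility problem in real Hilbert spaces. The relaxation parameters lie in a compact subinterval of $(0,2)$, the viscosity weights $\alpha_n$ tend to zero and have infinite sum, and the inertial displacements are $o(\alpha_n)$. We give a short, self-contained proof. A penalty inequality shows that, outside any fixed ball about the selected solution, every sufficiently late step reduces the error by at least a fixed multiple of $\alpha_n$. The proof needs no preliminary bound on the iterates, no subsequences, no weak convergence and no lemma on real sequences. We also prove the companion weak convergence theorem, in which the viscosity step is absent and the inertial displacements are summable.

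**Keywords.** Inertial algorithm; Mixed split feasibility problem; Quadratic penalty; Viscosity approximation.

**2020 MSC.** 47J25, 65K15, 90C25.

## 1. Introduction

Given closed convex subsets $C$ and $Q$ of two real Hilbert spaces and a bounded linear operator $A$ between these spaces, the split feasibility problem asks for a point
$$x\in C\quad\text{with}\quad Ax\in Q.$$
It goes back to Censor and Elfving [6], and its standard solver is the CQ algorithm of Byrne [4]. López et al. [11] used a step size of Polyak's type [16] to avoid computing $\|A\|$.

The mixed split feasibility problem (MSFP) of Reich et al. [17] allows several output sets and a linear equation coupling the outputs. We work under the following assumptions throughout.

(A.1) The sets $C\subset\mathscr H$ and $Q_i\subset\mathscr H_i$, $1\le i\le N$, are nonempty closed convex subsets of real Hilbert spaces.

(A.2) The vector $y$ belongs to a real Hilbert space $\mathscr K$, and the maps $A_i:\mathscr H\to\mathscr H_i$ and $B_i:\mathscr H_i\to\mathscr K$ are bounded and linear.

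(A.3) The solution set $\Omega=\{x\in C: A_ix\in Q_i\text{ for all }i,\ \sum_{i}B_iA_ix=y\}$ is nonempty.

The solutions are the zeros of
$$F(x)=\frac12\operatorname{dist}(x,C)^2+\frac12\sum_{i=1}^N\operatorname{dist}(A_ix,Q_i)^2+\frac12\Big\|\sum_{i=1}^NB_iA_ix-y\Big\|^2 .$$
For $\rho\in(0,2)$, define the self-adaptive gradient step
$$T_\rho x=\begin{cases}x-\rho\,\dfrac{2F(x)}{\|\nabla F(x)\|^2}\,\nabla F(x),&\nabla F(x)\ne0,\\[2mm] x,&\nabla F(x)=0.\end{cases}$$
The method of [17] repeats this step.

**Algorithm 1.** Choose $x_0\in\mathscr H$ and $\rho_n\in[a,b]\subset(0,2)$, and put $x_{n+1}=T_{\rho_n}x_n$.

Gong et al. [9] added multi-step inertia and obtained weak convergence. Their main theorem [9, Theorem 3.2] gives strong convergence once the viscosity step of Moudafi [13] is also included.

The difficulty in such a theorem is that the distance to the limit need not decrease. The usual remedy is to study selected subsequences, using the lemma of Maingé [12] or, as in [9], that of Saejung and Yotkaew [18]. General results for quasi-nonexpansive mappings are given by Aoyama and Kohsaka [1]. A shorter route divides the descent term by the viscosity weight and places it in the forcing term of a scalar recursion; see Yao et al. [21] and the recent concise treatment by Sulaver [19]. That route still bounds the iterates first, and then extracts subsequences and identifies their weak limits.

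We replace these steps by one inequality, Lemma 2.3, which holds at every point of $\mathscr H$ and does not involve the algorithm. The main theorem then follows from an estimate of a single iteration. The algorithms and theorems below are those of [9]. Our contribution is the proof of strong convergence.

## 2. Preliminaries

The metric projection $P_W$ onto a nonempty closed convex subset $W$ of a Hilbert space is nonexpansive and satisfies
$$\langle x-P_Wx,\;w-P_Wx\rangle\le0\qquad(w\in W).\tag{2.1}$$

We use a product space, in the manner of Pierra [15]. In $\mathscr H\times\mathscr H_1\times\dots\times\mathscr H_N\times\mathscr K$, put
$$Lx=\Big(x,A_1x,\dots,A_Nx,\sum_{i=1}^NB_iA_ix\Big),\qquad S=C\times Q_1\times\dots\times Q_N\times\{y\}.$$
Fix $\ell>0$ with $\ell\ge\|L\|$, and let $d(x)=\operatorname{dist}(Lx,S)$. The function $d$ is convex and $\ell$-Lipschitz. Its zero set is $\Omega$, which is therefore closed and convex. Since $P_S$ acts coordinatewise,
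$$2F(x)=d(x)^2,\qquad \nabla F(x)=L^*(Lx-P_SLx).$$

The first lemma is the standard estimate for a Polyak step (cf. [11, 16]), except that we measure the residual at the new point.

**Lemma 2.1.** *Let $\rho\in[a,b]\subset(0,2)$ and $c=a(2-b)/(9\ell^2)$. If $x\in\mathscr H$, $z=T_\rho x$ and $p\in\Omega$, then*
$$\|z-p\|^2+c\,d(z)^2\le\|x-p\|^2.\tag{2.2}$$

*Proof.* Put $v=Lx-P_SLx$ and $g=L^*v=\nabla F(x)$. Since $Lp\in S$, (2.1) gives
$$\langle g,x-p\rangle=\|v\|^2+\langle v,P_SLx-Lp\rangle\ge d(x)^2.$$
If $g=0$, then $d(x)=0$ and $z=x$, so (2.2) holds. Otherwise put $s=d(x)^2/\|g\|$. Then $\|z-x\|=\rho s$, and expanding the square yields
$$\|z-p\|^2\le\|x-p\|^2-\rho(2-\rho)s^2.$$
From $\|g\|\le\ell\, d(x)$ we get $d(x)\le\ell s$. Hence $d(z)\le d(x)+\ell\rho s\le3\ell s$, and (2.2) follows. □

The next fact is classical.

**Lemma 2.2.** *Nonempty bounded closed convex sets $W_1\supset W_2\supset\cdots$ in $\mathscr H$ have a common point.*

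*Proof.* Let $w_k=P_{W_k}0$. For $j\ge k$, (2.1) gives $\|w_j-w_k\|^2\le\|w_j\|^2-\|w_k\|^2$. Thus the bounded sequence $\{\|w_k\|\}$ is nondecreasing, and $\{w_k\}$ is Cauchy. Its limit lies in every $W_k$. □

We now extend a variational inequality from $\Omega$ to the whole space, at the cost of a penalty. This is a form of the quadratic penalty principle [7].

**Lemma 2.3.** *Suppose that $p,u\in\mathscr H$ satisfy $\langle u,w-p\rangle\le0$ for all $w\in\Omega$. Let $\kappa,r>0$ and $R(w)=\max\{\|w-p\|,r\}$. Then there is an integer $k\ge1$ such that*
$$2\langle u,w-p\rangle\le\kappa R(w)^2+k\,d(w)^2\qquad\text{for all }w\in\mathscr H.\tag{2.3}$$

*Proof.* The sets
$$W_k=\{w\in\mathscr H:\ \kappa R(w)^2+k\,d(w)^2\le2\langle u,w-p\rangle\}$$
decrease with $k$. They are closed and convex because $R^2$ and $d^2$ are continuous and convex, and they lie in the ball $\|w-p\|\le2\|u\|/\kappa$. A common point $w$ would have $d(w)=0$, so that $w\in\Omega$ and $\kappa r^2\le2\langle u,w-p\rangle\le0$. This is impossible. By Lemma 2.2, some $W_k$ is empty, and (2.3) holds for that $k$. □

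## 3. Main Results

We number the algorithms and theorems as in [9]. The quantities $D_n$ and $E_n$ of that paper are $2F(y_n)$ and $\|\nabla F(y_n)\|^2$, so its step $y_n-\gamma_n\nabla F(y_n)$ is exactly $T_{\rho_n}y_n$.

**Algorithm 2.**

*Step 1.* Choose an integer $q\ge1$, points $x_0,x_{-1},\dots,x_{-q}\in\mathscr H$, and parameters $\rho_n\in[a,b]\subset(0,2)$ and $\varepsilon_n\ge0$.

*Step 2.* For $n=0,1,\dots$, compute
$$y_n=x_n+\sum_{i=0}^{q-1}\Delta_{i,n}(x_{n-i}-x_{n-i-1}),\qquad x_{n+1}=T_{\rho_n}y_n,$$
where the $\Delta_{i,n}$ are any real numbers for which
$$\|y_n-x_n\|\le\varepsilon_n\qquad(n\ge1).\tag{3.1}$$

The rule in [9] takes $|\Delta_{i,n}|\le\overline\Delta_n$, with a bound satisfying $\overline\Delta_n\sum_i\|x_{n-i}-x_{n-i-1}\|\le\varepsilon_n$. It therefore implies (3.1).

For completeness we first prove the weak convergence theorem, by the usual argument of Opial [14]. It is not used afterwards.

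**Theorem 3.1.** *Assume (A.1)–(A.3) and $\sum_n\varepsilon_n<\infty$. Then the iterates $x_n$ of Algorithm 2 converge weakly to a point of $\Omega$.*

*Proof.* For $p\in\Omega$ and $n\ge1$, (2.2) and (3.1) give
$$\|x_{n+1}-p\|^2+c\,d(x_{n+1})^2\le(\|x_n-p\|+\varepsilon_n)^2.$$
Hence $\|x_n-p\|+\sum_{j\ge n}\varepsilon_j$ is nonincreasing, so $\|x_n-p\|$ converges. The same inequality then gives $d(x_n)\to0$. As $d$ is convex and continuous, it is weakly lower semicontinuous, and every weak cluster point of $\{x_n\}$ lies in $\Omega$. If $p$ and $p'$ are two such points, then
$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$
converges. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. A bounded sequence with only one weak cluster point converges weakly to it. □

We turn to the main theorem.

**Algorithm 3.**

*Step 1.* Choose the data of Algorithm 2, weights $\alpha_n\in(0,1)$, and a contraction $h:\mathscr H\to\mathscr H$ with constant $\delta\in[0,1)$.

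*Step 2.* For $n=0,1,\dots$, form $y_n$ as in Algorithm 2, subject to (3.1), and compute
$$z_n=T_{\rho_n}y_n,\qquad x_{n+1}=\alpha_nh(y_n)+(1-\alpha_n)z_n.$$

**Theorem 3.2.** *Assume (A.1)–(A.3) and*
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\varepsilon_n/\alpha_n\to0.$$
*Then the iterates $x_n$ of Algorithm 3 converge strongly to the unique point $p$ with $p=P_\Omega h(p)$.*

*Proof.* The contraction $P_\Omega h$ has a unique fixed point $p$. By (2.1), the vector $u=h(p)-p$ satisfies $\langle u,w-p\rangle\le0$ for all $w\in\Omega$. Put
$$\kappa=\frac{1-\delta}2,\qquad t_n=\frac{\alpha_n}{1-\alpha_n}.$$
Fix $r>0$, and take $R$ and $k$ from Lemma 2.3. Choose $m\ge1$ such that
$$kt_n\le c,\qquad t_n\|u\|^2\le\kappa r^2,\qquad\varepsilon_n\le\tfrac12\kappa r\alpha_n\qquad(n\ge m).\tag{3.2}$$

**Claim 1.** *For $n\ge m$, we have $\|x_{n+1}-p\|\le(1-\kappa\alpha_n)R(y_n)$.*

By (2.2), $r\le R(z_n)\le R(y_n)$. Applying (2.3) and (3.2), and then (2.2), we obtain
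$$\begin{aligned}
\|z_n-p+t_nu\|^2&=\|z_n-p\|^2+2t_n\langle u,z_n-p\rangle+t_n^2\|u\|^2\\
&\le\|z_n-p\|^2+c\,d(z_n)^2+\kappa t_nR(z_n)^2+\kappa t_nr^2\\
&\le(1+2\kappa t_n)R(y_n)^2\le(1+\kappa t_n)^2R(y_n)^2.
\end{aligned}$$
Since $x_{n+1}-p=\alpha_n\big(h(y_n)-h(p)\big)+(1-\alpha_n)(z_n-p+t_nu)$, it follows that
$$\|x_{n+1}-p\|\le\big(\delta\alpha_n+1-\alpha_n+\kappa\alpha_n\big)R(y_n)=(1-\kappa\alpha_n)R(y_n).$$

**Claim 2.** *For all large $n$, we have $\|x_n-p\|\le r$.*

By (3.1), $r\le R(y_n)\le R(x_n)+\varepsilon_n$. For $n\ge m$, Claim 1 and (3.2) therefore give
$$\|x_{n+1}-p\|\le R(x_n)+\varepsilon_n-\kappa r\alpha_n\le R(x_n)-\tfrac12\kappa r\alpha_n.$$
By induction,
$$R(x_n)\le\max\Big\{r,\ R(x_m)-\tfrac12\kappa r\sum_{j=m}^{n-1}\alpha_j\Big\}\qquad(n\ge m).\tag{3.3}$$
The right-hand side equals $r$ for large $n$, because $\sum_j\alpha_j=\infty$. This proves the claim.

Since $r>0$ was arbitrary, $x_n\to p$. □

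**Remark 3.3.** Condition (3.10) of [9] also lists $\alpha_n\in[a,b]\subset(0,1)$. This is incompatible with $\alpha_n\to0$ and is not used in the proof there, so we have omitted it. We have added no hypothesis. In particular, $\{\varepsilon_n\}$ need not be summable in Theorem 3.2.

**Remark 3.4.** The proof of Lemma 2.1 gives (2.2) at step $n$ with the constant $c_n=\rho_n(2-\rho_n)/(9\ell^2)$, and Claim 1 needs only $kt_n\le c_n$. Theorem 3.2 therefore remains true if $\rho_n\in[a,b]$ is weakened to $\rho_n\in(0,2)$ and $\alpha_n/(\rho_n(2-\rho_n))\to0$. Similar ratio conditions occur in [19, Theorem 4.1].

## 4. Comparison with Earlier Proofs

The shortest earlier argument of this kind that we know in Hilbert space is [19, Lemmas 2.1 and 2.2 and Theorem 3.1]. It treats a related iteration without inertia. To cover Algorithm 3, it would also need a descent estimate such as Lemma 2.1 and control of the inertial error. The table lists what each proof uses beyond its descent estimate.

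| Ingredient | Gong et al. [9] | Sulaver [19] | Theorem 3.2 above |
|---|---|---|---|
| Prior proof that the iterates are bounded | yes | yes | no |
| Lemma on real sequences | quoted from [18] | proved separately | none |
| Extraction of subsequences | two, nested | two, nested | none |
| Proof that gaps between iterates vanish along them | yes | yes | no |
| Weak limits and demiclosedness | yes | yes | no |
| Penalty inequality from nested sets | no | no | Lemmas 2.2 and 2.3 |

The recent proof of Barros et al. [3, Lemma 3.1 and Theorem 3.3], for a constant anchor in $\mathbb R^n$, also relies on a subsequence lemma. In our proof, the role of weak compactness is taken by Lemma 2.2, which needs only a Cauchy estimate. The only results used without proof are the basic properties of projections and distance functions, and the contraction principle.

Several of the ideas have precedents. Balancing a normal vector against a penalty is familiar in hierarchical minimization; see Cabot [5] and Attouch and Czarnecki [2]. Kohlenbach [10] and Ferreira, Leuştean and Pinto [8] removed weak compactness from proofs about nonexpansive mappings by using approximate variational inequalities on approximate fixed points. A definite decrease away from the solution set underlies the quasi-shrinking mappings of Yamada and Ogura [20].

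Two choices make the present argument short. First, (2.2) and (2.3) are applied with the residual at the same point $z_n$, so the descent term absorbs the penalty directly. Second, the term $\kappa R^2$ makes (2.3) valid on all of $\mathscr H$ and is in turn absorbed by the contraction, so the iterates never have to be bounded in advance.

## 5. Concluding Remarks

We have proved both convergence theorems of [9] in full generality. Strong convergence reduces to the descent inequality (2.2), the penalty inequality (2.3) and the divergence of $\sum_n\alpha_n$. Inertia enters only through (3.1), so any other perturbation of the same size is covered. The index $m$ in the error bound (3.3) does not depend on the starting points or the inertial coefficients. It does depend on the penalty constant $k$, for which we give no general estimate.
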